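\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\vv}{\mathbf{v}}

\begin{document}

\title{Uncoded FemtoCaching at Bounded Degree: Beating Pipage Rounding and Reaching the Unique Games Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a FemtoCaching network, each helper stores $M$ files from a library whose popularity distribution is common to all users, and each user reaches at most $d$ helpers. The goal is to maximize the expected delay saved relative to the base station. For equal helper delays, Shanmugam et al.\ obtained the approximation ratio $1-(1-1/d)^d=1-1/e+(1/(2e)+o(1))/d$. For every fixed $d$ and $\epsilon>0$, and arbitrary delays, library size and cache size, we give a randomized polynomial-time algorithm whose ratio is within $\epsilon$ of a threshold that is Unique-Games-hard to exceed. We prove that the threshold is strictly larger than $1-(1-1/d)^d$ for every $d\ge2$. As $d\to\infty$, its worst case over popularity distributions is $1-1/e+(\gamma+o(1))/d$, where $\gamma=1-1/(2e)$ if $M=o(\log d)$ and $\gamma=3/(2e)$ if $M/\log d\to\infty$. The approximation guarantees are unconditional. The running time contains a very large constant depending on $d$ and $\epsilon$.
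\end{abstract}

\section{Introduction}

Much of the video traffic in a cellular network consists of repeated requests for the same files. The FemtoCaching architecture of Shanmugam, Golrezaei, Dimakis, Molisch and Caire \cite{femto} exploits this by storing files at helper stations close to the users. When coverage areas overlap, neighboring helpers gain from storing different files, and finding the best placement of whole files is NP-hard.

For arbitrary link delays, \cite{femto} gives a greedy $1/2$-approximation and observes that $1-1/e$ follows from \cite{ccpv}. When all helper links have the same delay and each user reaches at most $d$ helpers, it uses pipage rounding \cite{as} to obtain the ratio
\[
\pi_d=1-(1-1/d)^d=1-\frac1e+\frac1{2ed}+O(d^{-2}).
\]
It closes by asking for better guarantees and running times for the general problem. We address the guarantee, and give an algorithm that is optimal for every fixed $d$ under the Unique Games Conjecture. We do not improve the running time.

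\subsection{Prior Work}

We know of no earlier ratio above $\pi_d$ that holds for all cache sizes and popularity distributions. The case of $M=1$ and uniform popularity is Set $k$-Cover. Abrams, Goel and Plotkin \cite{agp} gave a $(1-1/e)$-approximation for it, and Deshpande et al.\ \cite{dkmt} obtained improved guarantees through Max $k$-Cut. For coverage with frequency two and a single cardinality constraint, semidefinite programming gives a ratio of about $0.929$, with matching Unique Games hardness \cite{man,aust}. Our problem has one constraint per helper. For frequency two and a general matroid, Rezazadeh \cite{rez} obtains $3/4+1/(4r)$ from a semidefinite solution of covariance rank $r$, which is not a uniform gain. Pint\'er and Stangl \cite{ps} give an exact fixed-parameter algorithm when the parameter is the number of helpers.

Raghavendra \cite{rag} and Raghavendra and Steurer \cite{rs} showed that one semidefinite program (SDP) gives the best ratio for every constraint satisfaction problem over a fixed alphabet, assuming the Unique Games Conjecture \cite{khot}. A proof of that conjecture has been announced \cite{ugt}; we state our hardness results as Unique-Games-hardness and do not use it. The theory of \cite{rag,rs} does not directly give an efficient algorithm here, since a helper has $\binom FM$ possible contents when there are $F$ files. It also does not evaluate the ratio.

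Several of our tools are borrowed. We group files as in linear grouping for bin packing \cite{fl}. Our gap instances draw on geometric constructions \cite{fs}, pairwise independence \cite{am}, and cancellation between Gaussian constraints of different types \cite{ktw}. Our roundings draw on truncated Gaussian perturbations \cite{cw} and on Gaussian interpolation for exponential weights \cite{kah}.

\subsection{Contributions}

All results concern the model of \cite{femto}, with equal file sizes, equal cache sizes, a common popularity distribution and an arbitrary connectivity graph.
\begin{itemize}
\item \emph{An optimal algorithm.} For fixed $d$, the library and the caches can be reduced to constant size with arbitrarily small loss. This gives a randomized polynomial-time algorithm within any fixed $\epsilon$ of the Unique Games threshold, for every cache size and popularity distribution and for arbitrary delays (Theorems \ref{t:hard} and \ref{t:alg}).
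\item \emph{An improvement at every degree.} For each $d\ge2$, the threshold exceeds $\pi_d$ by a positive amount depending only on $d$ (Theorem \ref{t:strict}).
\item \emph{The sharp second-order term.} As $d\to\infty$, the worst-case threshold is $1-1/e+(\gamma+o(1))/d$. Here $\gamma=1-1/(2e)\approx0.816$ if $M=o(\log d)$, and $\gamma=3/(2e)\approx0.552$ if $M/\log d\to\infty$ (Theorem \ref{t:main}). The coefficient for pipage rounding is $1/(2e)\approx0.184$.
\end{itemize}

\section{Placement model and assumptions}

The library has $F$ files with popularities $P_1\ge\dots\ge P_F\ge0$, not all zero. We write $P(S)=\sum_{f\in S}P_f$. Let $\Omega$ be the family of $M$-subsets of the library, where $1\le M\le F$. A placement gives each helper $h$ a set $S_h\in\Omega$.

User $u$ reaches the base station, with delay $\omega_{0,u}$, and a set $\Hc(u)$ of $k_u$ helpers, with delays $\omega_{h,u}\le\omega_{0,u}$. We assume that $1\le k_u\le d$ and that every helper has a user. A request is served by the fastest source holding the file. The objective is the sum over users of the expected delay saved relative to the base station. A standard decomposition removes the delays.

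\begin{lemma}\label{l:delay}
For given $d,M,P$, the problem is equivalent to maximizing
\begin{equation}\label{e:obj}
\sum_u w_u\,P\Big(\bigcup_{h\in\Hc(u)}S_h\Big)
\end{equation}
for users with weights $w_u\ge0$ and at most $d$ helpers each.
\end{lemma}
\begin{IEEEproof}
Sort the helper delays of a user as $\omega_1\le\dots\le\omega_k$, and put $\omega_{k+1}=\omega_{0,u}$. Its saving on a file is the sum of $\omega_{j+1}-\omega_j$ over those $j\le k$ for which one of the first $j$ helpers holds the file. So the user can be replaced by $k$ weighted users. Conversely, a user of weight $w_u$ is a user whose helper delays all equal $\omega_{0,u}-w_u$.
\end{IEEEproof}

A \emph{network} is a finite collection of weighted users, and $\OPT$ is the maximum of (\ref{e:obj}). Ratios are unaffected by scaling $w$ or $P$, so neither needs to sum to one.

The basic SDP has a distribution $D_u$ on $\Omega^{\Hc(u)}$ for each user, a unit vector $\vv_0$, and vectors $\vv_{h,S}$. Its constraints are
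\begin{equation}\label{e:sdp}
\langle \vv_{h,S},\vv_{h',S'}\rangle=\Pr_{D_u}(S_h=S,\,S_{h'}=S'),\qquad
\langle \vv_{h,S},\vv_0\rangle=\Pr_{D_u}(S_h=S)
\end{equation}
for $h,h'\in\Hc(u)$. It maximizes (\ref{e:obj}), with the term of user $u$ averaged over $D_u$. Denote its value by $\SDP$. Let $\alpha(d,M,P)$ be the infimum of $\OPT/\SDP$ over networks of degree at most $d$, and put
\[
\alpha(d,M)=\inf_{F,P}\alpha(d,M,P),\qquad \alpha(d)=\inf_M\alpha(d,M).
\]
We use the following known results, specialized to our payoffs. Identifying two helpers of a network produces another network, so repeated variables cause no difficulty.

\begin{theorem}[\cite{rag,rs}]\label{t:known}
Normalize the weights to sum to one and the user payoffs to lie in $[0,1]$. Let $\eta>0$.
\begin{enumerate}
\item[(a)] If some network has $\SDP=c$ and $\OPT=s$, then for the same $d,M,P$ it is Unique-Games-hard to distinguish $\OPT\ge c-\eta$ from $\OPT\le s+\eta$.
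\item[(b)] A randomized algorithm finds a placement of expected value at least $\alpha(d,M,P)\,\SDP-\eta$. Its running time is a polynomial in the input length times a function of $d,|\Omega|,\eta$.
\item[(c)] If distributions and vectors of objective value $c$ satisfy (\ref{e:sdp}) up to additive error $\eta$, then $\SDP\ge c-\eta'$, where $\eta'\to0$ as $\eta\to0$ for fixed $d,|\Omega|$.
\end{enumerate}
\end{theorem}

We now fix notation for an optimal SDP solution. Let $p_{hf}=\Pr_{D_u}(f\in S_h)$, which does not depend on $u$. For a \emph{pair} $(u,f)$, let $\Xc\subseteq\Hc(u)$ be the random set of helpers holding $f$ under $D_u$, and let $X=|\Xc|$. Suppressing $u$ and $f$, write
\[
p_i=\Pr(i\in\Xc),\qquad p_{ij}=\Pr(i,j\in\Xc),\qquad \mu=\sum_ip_i,\qquad s=\sum_ip_i^2,
\]
\[
c=\Pr(X\ge1),\qquad W=\mu-c=\E(X-1)^+,\qquad I=1-\prod_i(1-p_i).
\]
Thus $W$ counts wasted copies. For a quantity $y$ indexed by pairs, put $[y]=\sum_{u,f}w_uP_fy_{uf}$. Then $\SDP=[c]$.

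A \emph{fractional placement} has $x_{hf}\in[0,1]$ and $\sum_fx_{hf}\le M$. Its \emph{hit probability} for a pair is $1-\prod_{i\in\Hc(u)}(1-x_{if})$. Helpers can independently sample sets of at most $M$ files with these marginals. Hence $\OPT$ is at least the weighted sum of the hit probabilities, and in particular $\OPT\ge[I]$. The analysis in \cite{femto,as} rests on
\begin{equation}\label{e:as}
I\ge1-(1-\mu/k_u)^{k_u}\ge\pi_{k_u}\min\{1,\mu\}\ge\pi_{k_u}c\ge\pi_dc.
\end{equation}

\section{Uncoded placement at every degree}

\subsection{Computational intractability}

We build gap instances from distributions of cache contents. Let $\Vc$ be the space of mean-zero functions on $\Omega$, with the inner product of the uniform measure. A \emph{pattern} is an exchangeable distribution $D$ of $(S_1,\dots,S_k)\in\Omega^k$, where $2\le k\le d$, with uniform marginals and $\Pr(S_1\ne S_2)>0$. Its operator $A$ on $\Vc$ is defined by $\langle\varphi,A\psi\rangle=\E\,\varphi(S_1)\psi(S_2)$.

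The \emph{Gaussian tuple} of $D$ consists of jointly Gaussian standard vectors $g_1,\dots,g_k\in\Vc^R$, any two of which have cross-covariance $A$ on each of the $R$ independent copies of $\Vc$. It exists because these covariances are realized by $D$.

\begin{lemma}\label{l:gap}
Given finitely many patterns $D$ with weights $w_D$, and $\eta>0$, there is a network of degree at most $d$ with
\[
\SDP\ge\sum_Dw_D\,\E_DP\Big(\bigcup_iS_i\Big)-\eta,\qquad
\OPT\le\sup_{R,\Psi}\sum_Dw_D\,\E P\Big(\bigcup_i\Psi(g_i)\Big),
\]
where $\Psi:\Vc^R\to\Omega$ ranges over measurable maps.
\end{lemma}
\begin{IEEEproof}
Regard the points $g=(g^1,\dots,g^R)$ as helpers. Regard the Gaussian tuples of $D$ as users of total weight $w_D$, each with local distribution $D$. Put $\vv_0=(1,0,\dots,0)$ and
\[
\vv_{g,S}=\Big(|\Omega|^{-1},\ R^{-1/2}\big(\langle g^r,1_{\{S\}}-|\Omega|^{-1}\rangle\big)_{r\le R}\Big).
\]
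By the law of large numbers, for large $R$ the constraints (\ref{e:sdp}) hold up to an arbitrarily small error, except on users of arbitrarily small total weight. Discard those users.

Divide a large box into tiny cubes and replace each cube by its center. Discard users with a point outside the box or with two points in one cube; their weight is also arbitrarily small. Theorem \ref{t:known}(c) gives the first bound. A placement on the cubes extends to a map $\Psi$, and payoffs are nonnegative, which gives the second.
\end{IEEEproof}

Our main pattern is a \emph{sunflower}. Let $0\le\ell<M$, $m=M-\ell$ and $F\ge\ell+dm$. Choose a uniform core of $\ell$ files. Draw an integer $j$ distributed as the intersection size of two independent uniform $m$-subsets of the other $F-\ell$ files. Among those files choose, uniformly, $j$ further common files and $d$ disjoint petals of size $m-j$. Each $S_i$ consists of the core, the common files and the $i$th petal. Then
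\begin{equation}\label{e:union}
\E\Big|\bigcup_iS_i\Big|=\ell+dm-\frac{(d-1)m^2}{F-\ell}.
\end{equation}
Given the core, $S_1$ and $S_2$ are independent and identically distributed, by symmetry and the choice of $j$. So the operator $B$ of this pattern satisfies $0\preceq B\preceq\mathrm{Id}$, and $B=0$ when $\ell=0$.

\begin{theorem}\label{t:hard}
For fixed $d,M,P$, it is Unique-Games-hard to achieve any constant ratio greater than $\alpha(d,M,P)$. Moreover, for all $d\ge2$ and $M\ge1$,
\[
\alpha(d,M)\le\frac{\pi_d}{1-1/d+1/d^2}=1-\frac1e+\Big(1-\frac1{2e}\Big)\frac1d+O(d^{-2}).
\]
\end{theorem}
\begin{IEEEproof}
The first claim is Theorem \ref{t:known}(a). For the second, take $F=dM$, $P_f=1/F$ and the sunflower with $\ell=0$. By (\ref{e:union}), its value is $1-1/d+1/d^2$. Its Gaussian tuple is independent. If $q_f=\Pr(f\in\Psi(g))$, then the $q_f$ have average $1/d$, and the value of $\Psi$ is the average of $1-(1-q_f)^d$. By concavity this is at most $\pi_d$. Apply Lemma \ref{l:gap}.
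\end{IEEEproof}

\subsection{An optimal polynomial-time approximation}

To use Theorem \ref{t:known}(b), we must make $|\Omega|$ constant. Common popularity allows this.

\begin{lemma}\label{l:kernel}
Given $d,M,P$ and $0<\epsilon<1$, one can compute in polynomial time a cache size $M'$, popularities $P'$ on $F'$ files, and a map from new cache contents to old ones, with $M',F'\le\mathrm{poly}(d/\epsilon)$, such that on every network of degree at most $d$:
\begin{enumerate}
\item[(i)] applying the map at all helpers decreases no user's payoff;
\item[(ii)] the new optimum satisfies $\OPT'\ge(1-\epsilon)\OPT$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Normalize $\sum_uw_u=1$ and $P_1+\dots+P_M=1$, so that $\OPT\ge1$. Caches that are not full may be filled arbitrarily.

\emph{Reducing the cache.} Let $m=\lceil Cd^2/\epsilon^2\rceil$ for a large absolute constant $C$. Skip this step if $M\le m$. Otherwise put $b=\lfloor M/m\rfloor$ and $M'=\lfloor M/b\rfloor\in[m,2m]$. Cut the sorted library into blocks of $b$ files, padding with files of popularity zero. Each block becomes one file with the total popularity of the block. Unpacking blocks gives (i).

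For (ii), take an optimal placement and let $t=\lceil\sqrt m\rceil$. Choose a uniform representative in each block, independently across blocks and shared by all helpers. Each helper takes the first $t$ blocks and every later block whose representative it stored. On a later block, a user loses in expectation at most $b$ times the difference between the largest and smallest popularity in that block. These losses sum to at most $bP_{tb+1}\le1/t$.

The number of later blocks taken by a helper is a sum of independent Bernoulli variables with total mean at most $M'+1$. Its expected overflow is therefore at most $t+1+\sqrt{M'+1}$. Remove the overflow by dropping its least popular blocks. A dropped block has rank greater than $M'$, and hence popularity at most $1/M'$. The total expected loss per user is $O(d/\sqrt m)\le\epsilon/2$.

\emph{Reducing the library.} Keep the $\lceil2dM'/\epsilon\rceil$ most popular files, if there are more. Inclusion gives (i). For (ii), replace every other file by an independent uniform kept file, the same at all helpers. A user sees at most $dM'$ files. So, with probability at least $1-\epsilon/2$, a given replaced file has an image different from the images of all other files that the user sees. The image is at least as popular as the original. Thus a fraction $1-\epsilon/2$ of the value survives in expectation.
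\end{IEEEproof}

\begin{theorem}\label{t:alg}
For every fixed $d$ and $\epsilon>0$, there is a randomized polynomial-time algorithm with the following guarantee. Given any $F,M,P$ and any instance of degree at most $d$ with arbitrary delays, it returns a placement of expected value at least $(\alpha(d,M,P)-\epsilon)\OPT$.
\end{theorem}
\begin{IEEEproof}
Apply Lemmas \ref{l:delay} and \ref{l:kernel}. The map in (i) carries SDP solutions to SDP solutions: push the distributions forward and sum the vectors over preimages. Hence $\SDP'\le\SDP$ on every network. Together with (ii), this gives $\alpha(d,M',P')\ge(1-\epsilon)\alpha(d,M,P)$.

Scale the weights to sum to one and the $M'$ largest new popularities to sum to $1/d$. Then payoffs lie in $[0,1]$ and $\OPT'\ge1/d$. Theorem \ref{t:known}(b) with $\eta=\epsilon/d$ gives expected value at least $(\alpha(d,M',P')-\epsilon)\OPT'$ in polynomial time. Map the placement back and rescale $\epsilon$.
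\end{IEEEproof}

From now on we only need to bound $\OPT/\SDP$. Theorem \ref{t:alg} turns each lower bound into an algorithm.

\subsection{Improved approximation ratio for every degree}

Inequality (\ref{e:as}) is tight only when the copies of a file are negatively correlated. We transfer a little of that correlation to the rounding.

\begin{theorem}\label{t:strict}
For every $d\ge2$, we have $\alpha(d)>\pi_d$.
\end{theorem}
\begin{IEEEproof}
All constants in this proof depend only on $d$. Pad $(p_i)$ with zeros to length $d$. The function $I/\min\{1,\mu\}$ extends continuously to $[0,1]^d$, with value $1$ at the origin. By the equality cases in (\ref{e:as}), it attains its minimum $\pi_d$ only at $(1/d,\dots,1/d)$.

Call a pair \emph{tight} if $c>0$ and $I\le(\pi_d+\theta)c$. As $\theta\to0$, compactness forces $p_i\to1/d$ and $c\to1$ on tight pairs, and hence $p_{ij}\le W\to0$ for $i\neq j$. Fix $\theta>0$ so that every tight pair has $d$ helpers and satisfies
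\[
|p_i-1/d|\le1/(2d),\qquad p_{ij}-p_ip_j\le-1/(8d^2)\quad(i\ne j).
\]

For a standard Gaussian vector $g$, put
\begin{equation}\label{e:z}
z_{hf}=\Big\langle g,\sum_{S\ni f}\vv_{h,S}-p_{hf}\vv_0\Big\rangle.
\end{equation}
Within each $\Hc(u)$, these variables have the same covariances as the indicators of $f\in S_h$ under $D_u$. Define
\[
\Mc_h=\{f:|p_{hf}-1/d|\le1/(2d)\},\qquad n_h=|\Mc_h|,\qquad r_h=\sum_{f\notin\Mc_h}p_{hf}(1-p_{hf}).
\]
The variable $|S_h\cap\Mc_h|=M-|S_h\setminus\Mc_h|$ lies in $[0,n_h]$ and has mean absolute deviation at most $2r_h$. Its variance is thus at most $2n_hr_h$. For a constant $\Lambda\ge1$, it follows that
\[
Z_h=\frac{\sum_{f\in\Mc_h}z_{hf}}{n_h+\Lambda r_h}\qquad(Z_h=0\text{ if }n_h=0)
\]
has variance at most $1/(2\Lambda)$. Let $y_{hf}=z_{hf}-Z_h$ for $f\in\Mc_h$, and $y_{hf}=-\Lambda p_{hf}(1-p_{hf})Z_h$ otherwise. Then $\sum_fy_{hf}=0$. Fix $\Lambda$ so large that $\E y_iy_j\le-1/(16d^2)$ for $i\ne j$ on tight pairs. Each $y_{hf}$ is a centered Gaussian with standard deviation $O(p_{hf}(1-p_{hf}))$.

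For small $\eta>0$, clip $p_{hf}+\eta y_{hf}$ to $[0,1]$. The change is nonzero only if $\eta|y_{hf}|>p_{hf}(1-p_{hf})$, so its $L^4$ norm is $O(\eta^3p_{hf})$. The total absolute change $N_h$ at helper $h$ has $L^4$ norm $O(\eta^3M)$. Multiplying the clipped values by $M/(M+N_h)$ gives a fractional placement $x$ with $\|x_{hf}-p_{hf}-\eta y_{hf}\|_2=O(\eta^3p_{hf})$. Its expected hit probability is therefore
\[
I-\eta^2\sum_{i<j}\E(y_iy_j)\prod_{l\ne i,j}(1-p_l)+O(\eta^3\mu).
\]
On tight pairs this is at least $\pi_dc+\eta^24^{-d}/(16d^2)-O(\eta^3)$. On other pairs it is at least $(\pi_d+\theta-O(\eta^2))c$, because $\mu\le dc$. A small fixed $\eta$ completes the proof.
\end{IEEEproof}

\section{Uncoded placement at large degree}

\begin{theorem}\label{t:main}
Let $d\to\infty$ and $M=M(d)$. Then
\[
\alpha(d,M)=1-\frac1e+\frac{\gamma+o(1)}d,\qquad
\gamma=\begin{cases}1-1/(2e)&\text{if }M=o(\log d),\\ 3/(2e)&\text{if }M/\log d\to\infty.\end{cases}
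\]
The lower bound with $\gamma=3/(2e)$ holds uniformly in $M$. Hence $\alpha(d)=1-1/e+(3/(2e)+o(1))/d$.
\end{theorem}

Theorem \ref{t:hard} gives the upper bound for small caches. We prove the upper bound for large caches next, and then both lower bounds. Throughout, $\epsilon>0$ is fixed and sufficiently small. The notation $O(\cdot)$ hides absolute constants, while $O_\epsilon(\cdot)$ allows dependence on $\epsilon$. The $o(\cdot)$ terms refer to $d\to\infty$ and are uniform over networks, popularities and Gaussian dimensions.

\subsection{Intractability with large caches}

We combine two kinds of users. Users of the first kind reward a rounding that follows the SDP correlations. Users of the second kind have small total weight and cancel that reward.

Assume $M/\log d\to\infty$. Put
\[
\ell=\lceil M/\log^2d\rceil,\quad\lambda=\ell/M,\quad n=\lceil\lambda+d(1-\lambda)\rceil,\quad F=nM,\quad P_f=1/F.
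\]
Then $\log^{-2}d\le\lambda=o(1/\log d)$ and $d/n=1+(1+o(1))\lambda$. Let $\Vc_1\subseteq\Vc$ be spanned by the centered indicators of the events $f\in S$.

The first pattern, of weight $1$, is a uniform partition of the library into $n$ caches. It has value $1$. By the Kneser spectrum (see the Appendix), its operator $A$ equals $-1/(n-1)$ on $\Vc_1$ and has norm at most $(n-1)^{-2}$ on the orthogonal complement.

The second pattern, of weight $\beta=(1+\epsilon)/(n\lambda)=o(1)$, is the sunflower with core size $\ell$. By (\ref{e:union}), its value is at least $1-2/n$. On $\Vc_1$, its operator $B$ is the scalar
\[
b=\Pr(f\in S_2\mid f\in S_1)-\Pr(f\in S_2\mid f\notin S_1)=\lambda\frac{F-M}{F-\ell}=(1+o(1))\lambda.
\]

Fix a map $\Psi$ and a file $f$. Let $\Phi(g)$ be the indicator of $f\in\Psi(g)$, and put $q=\E\Phi$ and $x=nq$. Let $a$ be the projection of $\E(g\Phi(g))$ onto $\Vc_1^R$, and put $\theta=n^2|a|^2$. Let $m_A$ and $m_B$ be the values of $\E\prod_i(1-\Phi(g_i))$ for the two Gaussian tuples.

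\begin{lemma}\label{l:miss}
If $1/3\le x\le3$, then
\[
m_A\ge(1-q)^n-\frac{e^{-x}\theta}{2n}-o(1/d),\qquad
m_B\ge e^{-dq}+(1-o(1))\frac{e^{-x}\lambda\theta}2-\frac1d.
\]
\end{lemma}
\begin{IEEEproof}
We use the Gaussian facts in the Appendix. Hypercontractivity gives $\|T_{1/\sqrt{\log d}}\Phi\|_2\le q^{1/(1+1/\log d)}=O(q)$. Thus the degree-$j$ part of $\Phi$ satisfies $\|\Phi_j\|_2^2=O(q^2\log^jd)$. In particular, $\theta=O(\log d)$.

\emph{The first pattern.} The spectrum of $A$ gives
\[
\kappa:=\operatorname{Cov}(\Phi(g_1),\Phi(g_2))=-\frac{|a|^2}{n-1}+O\Big(\frac{q^2\log^2d}{d^2}\Big).
\]
Let $k_0=\log d+O(1)$ be odd, and put $r=k_0/(n-1)$. For $j\le k_0$, we can write $g_i=\sqrt r\,y_i+\sqrt{1-r}\,y_i'$ for $i\le j$. Here the $y_i'$ are independent standard Gaussians, and the $y_i$ are standard with cross-covariance $A/r$. This covariance is valid because $\|A/r\|\le1/k_0$. H\"older's inequality and hypercontractivity give
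\[
\Big|\E\prod_{i\le j}(\Phi(g_i)-q)\Big|\le\|T_{\sqrt r}(\Phi-q)\|_j^j\le\|T_{\sqrt{rk_0}}(\Phi-q)\|_2^j\le\big(q\,d^{-1/2+o(1)}\big)^j.
\]
Expanding around $q$, we obtain for all $k\le k_0$
\[
\E\prod_{i\le k}\Phi(g_i)=q^k+\binom k2q^{k-2}\kappa+O\big(q^kd^{-3/2+o(1)}\big).
\]
Since $k_0$ is odd, Bonferroni's inequality gives $m_A\ge\sum_{k\le k_0}(-1)^k\binom nk\E\prod_{i\le k}\Phi(g_i)$. We have $\binom nkq^k\le3^k/k!$ and $|\kappa|\le q^2$. So the errors sum to $o(1/d)$, and extending the two main sums to $k\le n$ also costs $o(1/d)$. Hence
\[
m_A\ge(1-q)^n+\binom n2(1-q)^{n-2}\kappa-o(1/d),
\]
which gives the first claim.

\emph{The second pattern.} Write $g_i=B^{1/2}z+(\mathrm{Id}-B)^{1/2}y_i$ with independent standard Gaussians $z,y_i$. Let $\xi$ be the coordinate of $z$ in the direction of $a$, or in any direction of $\Vc_1^R$ if $a=0$. Put $Q=\E(\Phi(g_1)\mid\xi)$. Conditional independence given $z$ and Jensen's inequality give
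\[
m_B\ge\E(1-Q)^d\ge\E e^{-dQ}-1/d.
\]
The function $Q$ is obtained by averaging $\Phi$ over the other directions and applying $T_{\sqrt b}$. Therefore $\|Q\|_2\le q^{1/(1+b)}=(1+o(1))q$, where we use $b\log d\to0$.

It follows that $Y=d(Q-q)$ has mean zero and $\|Y\|_2=o(1)$. Also $t:=\E(Y\xi)=d\sqrt b\,|a|$ satisfies $t^2=(1+o(1))\lambda\theta=o(1)$. By convexity, $e^{-Y}\ge e^{-t\xi}(1+t\xi-Y)$. Taking expectations,
\[
\E e^{-Y}\ge e^{t^2/2}(1-t^2)+t^2-\E\big((e^{-t\xi}-1+t\xi)Y\big)\ge1+(1/2-o(1))t^2,
\]
by Cauchy--Schwarz. Since $dq=x+o(1)$, the second claim follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem \ref{t:main} for large caches]
The function $G(x)=(1-x/n)^n+\beta e^{-dx/n}$ is convex on $[0,n]$. Let $G_1$ be its tangent line at $1$. For $x\in[1/3,3]$, Lemma \ref{l:miss} and the choice of $\beta$ give
\[
m_A+\beta m_B\ge G(x)-o(1/d)\ge G_1(x)-o(1/d).
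\]
The coefficients of $G_1$ converge to those of $(2-x)/e$. So for other $x$ and large $d$, the union bound gives $m_A\ge(1-x)^+\ge G_1(x)$.

The average of $x$ over the files is $1$. Hence every $\Psi$ has value at most
\[
1+\beta-G(1)+o(1/d)=(1+\beta)\Big(1-\frac1e\Big)+\frac{3/2+\epsilon+o(1)}{ed}.
\]
The patterns have total value $1+\beta-o(1/d)$. Apply Lemma \ref{l:gap} and let $\epsilon\to0$.
\end{IEEEproof}

\subsection{Matching approximation guarantees}

The argument compares independent rounding with a rounding that amplifies the SDP correlations. The second rounding does well unless the SDP wastes copies by giving one file to many helpers of a user at once. Such waste improves the ratio of independent rounding. With small caches it also forces other files to be missed, which improves that ratio further.

Fix a network. Scale $w$, and then $P$, so that
\[
M\sum_uw_uk_u=1,\qquad \SDP=[c]=1.
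\]
Both claimed values of $\gamma$ are less than $1$, so we may assume $\OPT\le1-1/e+1/d$. Define the \emph{slack} of a pair by $\sigma=I-(1-1/e)c$. Then
\begin{equation}\label{e:slack}
[\sigma]\le\OPT-(1-1/e)\le1/d.
\end{equation}
We need two pointwise bounds:
\begin{equation}\label{e:point}
\sigma\ge\frac{c}{4ek_u},\qquad e\sigma\ge(e-2)c(1-c)+1-e^{-W-s/2}.
\end{equation}
The first follows from (\ref{e:as}) and $(1-1/k)^k\le e^{-1-1/(2k)}$. For the second, use $1-I\le e^{-c-W-s/2}$ and
\[
1-e^{-c}-(1-1/e)c-(1-2/e)c(1-c)\ge0\qquad(0\le c\le1).
\]
The last function has a zero at $0$, a double zero at $1$ and a positive third derivative. It is therefore nonnegative by the interpolation remainder formula.

We first show that almost all capacity is spent on distinct files of almost equal popularity. Let $\Tc=\{f:|P_f-1|\le\epsilon\}$, and put
\[
t_u=\sum_{f\in\Tc}c_{uf},\qquad J_u=k_uM-t_u,\qquad J=\sum_uw_uJ_u,\qquad V=[c\,1_{P_f>1+\epsilon}].
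\]
Since $\sum_f\mu_{uf}=k_uM$, we have $\sum_{f\notin\Tc}c_{uf}\le J_u$ and $0\le J\le1$.

\begin{lemma}\label{l:flat}
We have $J+V=O_\epsilon(1/d)$.
\end{lemma}
\begin{IEEEproof}
Let $\Sc$ be any set of $N\ge1$ files, with mean popularity $\bar P$. Put $r_{uf}=k_uM/N$ for $f\in\Sc$ and $r_{uf}=0$ otherwise, so that $[r]=\bar P$. Take $0<\eta\le\frac14\min\{1,N/(dM)\}$. Let every helper multiply its marginals by $1-\eta$ and add $\eta M/N$ to each file of $\Sc$, truncating at $1$. With $y=\eta r\le1/4$, concavity in $c$ shows that the hit probability is at least
\[
1-e^{-(1-\eta)c-y}\ge c(1-e^{\eta-1-y})+(1-c)(1-e^{-y}).
\]
Use $1-e^{-x}\ge x-x^2$ for $|x|\le1/4$. It follows that $e$ times the excess over $(1-1/e)c$ is at least $y-\eta c+(1-c)y-c(y-\eta)^2$. Summing, and using the assumed bound on $\OPT$,
\begin{equation}\label{e:move}
\bar P-1+[(1-c)r]-\eta[c(r-1)^2]\le\frac e{\eta d}.
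\end{equation}

\emph{Very popular files.} Let $\Sc$ consist of the files with $P_f>1+\epsilon$, cut to the first $dM$ if there are more. If it is nonempty, take $\eta=\epsilon N/(10dM)$. Then $\eta c(r-1)^2\le\epsilon(r+c)/10$ and $\bar P-1\ge\epsilon\bar P/2$. So (\ref{e:move}) gives $N\bar P\le CM$, where $C=100/\epsilon^2$. For large $d$ this implies $N<dM$, so no cut was made.

Let $\val_u=\sum_fP_fc_{uf}$. Then $t_u\le2\val_u$, and (\ref{e:slack}) and (\ref{e:point}) give $\sum_uw_u\val_u/k_u=O(1/d)$. User $u$ gains at most $\min\{\val_u,CM\}$ from very popular files. If $k_u\le C/\epsilon^2$, this is $O_\epsilon(\val_u/k_u)$. Otherwise, $CM=C(t_u+J_u)/k_u\le2C\val_u/k_u+\epsilon^2J_u$. Hence
\begin{equation}\label{e:V}
V\le\epsilon^2J+O_\epsilon(1/d).
\end{equation}

\emph{The size of $\Tc$.} We have $1\le V+(1+\epsilon)(1-J)+(1-\epsilon)J$, so $J\le2/3$. Now let $N=|\Tc|$. By Cauchy--Schwarz and $t_u\le N$,
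\[
\frac19\le\Big(\sum_uw_ut_u\Big)^2\le\frac1M\sum_u\frac{w_ut_u^2}{k_u}=O\Big(\frac N{dM}\Big).
\]
Thus $dM/N\le C_0$ for an absolute constant $C_0$.

\emph{Spreading over $\Tc$.} Apply (\ref{e:move}) with $\Sc=\Tc$ and $\eta=\epsilon^2$. Put $r_u=k_uM/N\le C_0$ and $Y=\sum_uw_ur_u(N-t_u)$. Then $[(1-c)r]\ge(1-\epsilon)Y$. Treating $r_u\le1$ and $r_u>1$ separately, and using $t_u\le\min\{N,r_uN\}$, we get $t_u(r_u-1)^2\le r_u(N-t_u)+C_0J_u$. Therefore $[c(r-1)^2]=O(Y+J+V)$. Also,
\[
\sum_{f\in\Tc}(P_f-\bar P)c_{uf}\le2\epsilon\min\{t_u,N-t_u\}\le4\epsilon r_u(N-t_u).
\]
So $1\le V+\bar P(1-J)+4\epsilon Y+(1-\epsilon)J$. Since $1/3\le1-J\le1$, this gives $\bar P-1\ge\epsilon J-12\epsilon Y-3V$. Substituting in (\ref{e:move}),
\[
\epsilon J+(1-13\epsilon)Y-3V-O(\epsilon^2)(Y+J+V)\le\frac e{\epsilon^2d}.
\]
Together with (\ref{e:V}), this proves the lemma.
\end{IEEEproof}

Call a pair \emph{regular} if $f\in\Tc$, $c\ge1-\epsilon$ and $W+s/2\le\epsilon$. By (\ref{e:point}), regular pairs satisfy
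\begin{equation}\label{e:reg}
e\sigma\ge(1-\epsilon)\big((e-2)(1-c)+W+s/2\big),\qquad s\ge\mu^2/d\ge(1-\epsilon)^2/d.
\end{equation}
In particular, $1-c$, $W$, $s$ and $1/d$ are all $O(\sigma)$ on regular pairs. Other pairs with $f\in\Tc$ have $c=O(\sigma/\epsilon)$. So $J_u'=k_uM-\sum_{f:(u,f)\text{ regular}}c_{uf}$ satisfies $\sum_uw_uJ_u'=O_\epsilon(1/d)$.

Put $\delta=\epsilon^2e^{-1/\epsilon}$. For the bound that holds for all $M$, set $L=1$. For the bound with $M=o(\log d)$, set $L=M/(\epsilon\delta)$. Let $\Rc$ be the set of regular pairs whose user satisfies $J_u'\le k_uM/L$, and let $[\,\cdot\,]_\Rc$ denote the weighted sum restricted to $\Rc$. The excluded users have $k_uM\le LJ_u'$, so Lemma \ref{l:flat} gives $[c]_\Rc\ge1-O_\epsilon(L/d)$. We can therefore fix $K$ with
\begin{equation}\label{e:K}
1/\epsilon\le K=O_\epsilon(L),\qquad [c]_\Rc\ge1-\epsilon K/d.
\end{equation}
In both cases $K=o(\log d)$ and $[1]_\Rc=1+O(\epsilon)$.

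We next choose the marginals to perturb. Let $\Cc_h=\{f\in\Tc:0<p_{hf}\le1/(\epsilon d)\}$ and $m_h=\sum_{f\in\Cc_h}p_{hf}$. If $m_h<M/2$, reset $\Cc_h$ to the empty set. A helper $i\in\Hc(u)$ is \emph{active} for $(u,f)$ if $f\in\Cc_i$. Let $\nu$ be the sum of $p_i$ over active helpers.

Before the reset, the helpers of $u$ have total mass at most $J_u'+\epsilon d\sum_{f:(u,f)\text{ regular}}s_{uf}$ outside their sets $\Cc_h$. The $w$-weighted sum of these bounds is $O(\epsilon)$, and the reset at most doubles the mass outside. Hence $[\nu]_\Rc\ge1-O(\epsilon)$. Since $\nu^3\ge3\nu-2$,
\begin{equation}\label{e:nu}
[\nu^3]_\Rc\ge1-O(\epsilon).
\end{equation}

For each file separately, take an independent copy of the variables (\ref{e:z}). For $f\in\Cc_h$, let $g_{hf}$ be $z_{hf}/\sqrt{p_{hf}}$ plus an independent centered Gaussian of variance $p_{hf}$. Then $g_{hf}$ is standard. For distinct active helpers of a pair, the correlation is
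\[
\rho_{ij}=\frac{p_{ij}-p_ip_j}{\sqrt{p_ip_j}}.
\]
Put $\rho_{ii}=1$ and $\Gamma=\sum_{i,j\text{ active}}p_ip_j|\rho_{ij}|$. Since $\sum_{i\ne j}p_{ij}=\E X(X-1)\le dW$ and $\nu\le1/\epsilon$, we have $\Gamma=O_\epsilon(W+\nu/d)$. As $\sum_{f\in\Tc}W_{uf}\le J_u$, this gives the first of the bounds
\begin{equation}\label{e:var}
\sum_{u,f}w_u\Gamma_{uf}=O_\epsilon(1/d),\qquad
\Var\Big(\sum_{i\text{ active}}b_i\psi(g_i)\Big)\le\|\psi\|_\infty^2\Gamma\quad\text{if }|b_i|\le p_i.
\end{equation}
The second follows from the covariance bound in the Appendix.

Let $T=\sqrt{(K+2)/\epsilon}$. Let $\phi(x)$ be proportional to $\exp(\sqrt K\,T\tanh(x/T))$, with Gaussian mean $1$. Then
\begin{equation}\label{e:phi}
d^{-o(1)}\le\phi\le d^{o(1)},\qquad0\le\phi'\le\sqrt K\,\phi,\qquad\E\phi'\ge(1-\epsilon)\sqrt K.
\end{equation}
The first property uses $K=o(\log d)$. For the last, integration by parts gives $\E g^2\phi=1+\E g\phi'\le1+(K+\E g^2\phi)/2$, so $\E g^2\phi\le K+2$. Now use $\phi'(x)\ge\sqrt K(1-x^2/T^2)\phi(x)$.

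For a pair, set $a_i=p_i\phi(g_i)$ if $i$ is active and $a_i=p_i$ otherwise. Define
\[
\Pi=\prod_i(1-a_i),\qquad W^*=\E\big((X-1)1_{X-1\ge\delta d}\big)\le W.
\]
We first analyze these perturbed marginals without regard to capacity.

\begin{lemma}\label{l:tilt}
Every regular pair satisfies
\[
1-\E\Pi\ge I+\frac K{2e}\Big(\frac{\nu^3}d-W^*\Big)-O(\epsilon K\sigma).
\]
\end{lemma}
\begin{IEEEproof}
Let $\tau_i=\Pr(i\in\Xc,\,X\ge2)$, so that $\sum_i\tau_i\le2W$. Delete from $\Pi$ the factors of all active helpers with $\tau_i>p_i/(\epsilon K)$. This only increases $\Pi$, and the deleted $p_i$ sum to at most $2\epsilon KW$. Below, $\Pi$ is the reduced product, and $i\ne j$ range over the remaining active helpers. Since $p_{ij}\le\sqrt{\tau_i\tau_j}$, we have $\rho_{ij}\le1/(\epsilon K)$.

Let $\E_t$ denote expectation with off-diagonal correlations $t\rho_{ij}$, for $0\le t\le1$. Then $\E_0\Pi\le1-I+2\epsilon KW$. Write $\Pi_{ij}$ for $\Pi$ without the factors $i$ and $j$. Gaussian interpolation gives $\frac{\partial}{\partial t}\E_t\Pi=(\Lambda^+-\Lambda^-)/2$, where
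\begin{align*}
\Lambda^+&=\sum_{i\ne j}\sqrt{p_ip_j}\,p_{ij}\,\E_t\big(\phi'(g_i)\phi'(g_j)\Pi_{ij}\big),\\
\Lambda^-&=\sum_{i\ne j}(p_ip_j)^{3/2}\,\E_t\big(\phi'(g_i)\phi'(g_j)\Pi_{ij}\big).
\end{align*}

\emph{Bounding $\Lambda^+$.} By (\ref{e:phi}), symmetry, and $\sqrt{p_ip_j}\le(p_i+p_j)/2$,
\[
\Lambda^+\le K\,\E_\Xc\sum_{i\in\Xc}\E_t\Big(\phi(g_i)\sum_{j\in\Xc,\,j\ne i}a_j\Pi_{ij}\Big).
\]
If $x$ is the sum of the $a_j$ in the innermost sum, that sum is at most $xe^{-x+\max_ja_j}\le(1+o(1))/e$. So when $X-1\ge\delta d$, the sum over $i$ is at most $(1+o(1))(X-1)/e$.

For smaller $X$, let $m(\rho)=\E\phi(g)\phi(g')$ for standard Gaussians of correlation $\rho$. Then $m(0)=1$, and interpolation gives $0\le m'\le Km$. Hence $m(t\rho_{ij})\le e^{1/\epsilon}$. The sum over $i$ is thus at most $X(X-1)e^{1/\epsilon}/(\epsilon d)\le2\epsilon(X-1)^+$. Altogether,
\[
\Lambda^+\le KW^*/e+O(\epsilon KW).
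\]

\emph{Bounding $\Lambda^-$.} We claim that $\Lambda^-\ge K\nu^3/(ed)-O(\epsilon K\sigma)$. If $\sigma\ge1/(\epsilon d)$, this follows from $\Lambda^-\ge0$ and $\nu\le1+\epsilon$.

Otherwise $1-c$, $W$, $s$ and $\Gamma$ are $O_\epsilon(1/d)$, and the deleted mass is $o(1)$. The variance bound in (\ref{e:var}) also holds under $\E_t$. So the sum of all undeleted $a_l$, active or not, has mean $1+o(1)$ and variance $o(1)$, and each term is $o(1)$. Thus $\Pi\ge1/e-o(1)$ with probability $1-o(1)$. Similarly,
\[
Y=\sqrt{d/K}\sum_ip_i^{3/2}\phi'(g_i)
\]
has variance $o(1)$. Its mean is at least $(1-\epsilon)\nu^{3/2}-o(1)$, by (\ref{e:phi}) and the power mean inequality. Since $\Pi_{ij}\ge\Pi$ and $\sum_ip_i^3\phi'(g_i)^2\le d^{-2+o(1)}$,
\[
\Lambda^-\ge\frac Kd\,\E_t(\Pi Y^2)-d^{-2+o(1)}\ge\frac K{ed}\big(\nu^3-O(\epsilon)\big).
\]
The claim follows because $1/d=O(\sigma)$. Integrating over $t$ and using $W=O(\sigma)$ proves the lemma.
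\end{IEEEproof}

The next lemma restores the capacities exactly, even when $M=1$. Here $\Pi$ again denotes the full product.

\begin{lemma}\label{l:cap}
We have $\OPT\ge[1-\E\Pi]_\Rc-o(1/d)$.
\end{lemma}
\begin{IEEEproof}
For nonempty $\Cc_h$, put $\zeta_h=m_h^{-1}\sum_{f\in\Cc_h}p_{hf}(\phi(g_{hf})-1)$. If $|\zeta_h|\le d^{-1/3}$, set $x_{hf}=p_{hf}(\phi(g_{hf})-\zeta_h)$ for $f\in\Cc_h$. Set $x_{hf}=p_{hf}$ in all other cases. Every helper has load exactly $M$, and (\ref{e:phi}) gives $x_{hf}\in[0,1]$ for large $d$.

The terms of $\zeta_h$ are independent. Their weights $p_{hf}/m_h$ sum to $1$ and are at most $2/(\epsilon dM)$. By Hoeffding's inequality, $|\zeta_h|>d^{-1/3}$ has probability at most $2\exp(-d^{1/3-o(1)})$.

Fix $(u,f)\in\Rc$ and let $Z=\sum_{i\text{ active}}p_i\zeta_i$. If $|\zeta_i|\le d^{-1/3}$ for every active helper, the miss probability is
\[
\Pi\prod_{i\text{ active}}\Big(1+\frac{p_i\zeta_i}{1-a_i}\Big)\le\Pi(1+Z+Z^2)+d^{-4/3+o(1)}.
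\]
Since $1+Z+Z^2\ge0$ always, the expected miss probability is at most $\E\Pi+\E(\Pi Z)+\E Z^2+o(1/d)$.

Write $Z=\sum_{f'}Z_{f'}$, where $Z_{f'}$ collects the terms that involve the Gaussians of file $f'$. These variables are independent and centered. By (\ref{e:var}), $\E Z_{f'}^2\le d^{o(1)}\Gamma_{uf'}/(dM)^2$. A user belongs to at most $2dM$ regular pairs, so $[\E Z^2]_\Rc\le d^{-2+o(1)}$. Finally, $\Pi$ depends only on the Gaussians of $f$, so $\E(\Pi Z)=\E(\Pi Z_f)\le\|Z_f\|_2$. Cauchy--Schwarz and (\ref{e:var}) give $[\E(\Pi Z)]_\Rc\le d^{-3/2+o(1)}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bounds in Theorem \ref{t:main}]
Combine Lemmas \ref{l:tilt} and \ref{l:cap} with (\ref{e:slack}), (\ref{e:K}) and (\ref{e:nu}):
\[
1-\frac1e+\frac1d\ge\OPT\ge1-\frac1e+\frac K{2e}\Big(\frac1d-[W^*]_\Rc\Big)-O\Big(\frac{\epsilon K}d\Big).
\]
Since $K\ge1/\epsilon$, it follows that $[W]_\Rc\ge[W^*]_\Rc\ge(1-O(\epsilon))/d$. Now (\ref{e:slack}) and (\ref{e:reg}) give
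\begin{equation}\label{e:final}
e\Big(\OPT-1+\frac1e\Big)\ge\frac{3/2-O(\epsilon)}d+(1-\epsilon)(e-2)[1-c]_\Rc.
\end{equation}
Taking $L=1$ and letting $\epsilon\to0$ proves the bound with $\gamma=3/(2e)$, uniformly in $M$.

Now suppose $M=o(\log d)$ and $L=M/(\epsilon\delta)$. A user occurring in $\Rc$ has $J_u'\le\epsilon\delta d$, and hence at least $k_uM-\epsilon\delta d$ regular files. In any outcome of $D_u$, their copy counts $X_f$ sum to at most $k_uM$. So the number of regular files with no copy is at least
\[
\Big(\sum_f(X_f-1)^+-\epsilon\delta d\Big)^+\ge(1-\epsilon)\sum_f(X_f-1)1_{X_f-1\ge\delta d},
\]
where both sums are over regular files. The inequality holds because the sum on the right is either zero or at least $\delta d$. Take expectations and use $|P_f-1|\le\epsilon$. We obtain
\[
[1-c]_\Rc\ge(1-O(\epsilon))[W^*]_\Rc\ge(1-O(\epsilon))/d.
\]
The right side of (\ref{e:final}) is then at least $(e-1/2-O(\epsilon))/d$. Letting $\epsilon\to0$ gives $\gamma=1-1/(2e)$.
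\end{IEEEproof}

\section{Conclusion}

With common popularity and a fixed bound $d$ on the number of helpers per user, uncoded FemtoCaching can be approximated to within any fixed $\epsilon$ of its Unique Games threshold. Theorems \ref{t:strict} and \ref{t:main} together give $\alpha(d)\ge\pi_d+c_0/d$ for all $d\ge2$, with an absolute constant $c_0>0$. For large $d$, the coefficient of $1/d$ changes when the cache size passes the scale $\log d$.

We have not determined the coefficient when $M=\Theta(\log d)$, or the numerical value of $\alpha(d)$ for any particular $d\ge2$. Our algorithm is also far too slow for deployment. A practical rounding with a substantial gain for $d=3$ or $4$ would be of interest.

\appendices
\section{Basic Definitions and Facts}

\emph{Gaussian noise} \cite{od}. A square-integrable function $\psi$ of a standard Gaussian vector has an orthogonal decomposition $\psi=\sum_{j\ge0}\psi_j$ by Hermite degree. For an independent standard Gaussian $y$, the noise operator is
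\[
T_\rho\psi(g)=\E_y\,\psi\big(\rho g+\sqrt{1-\rho^2}\,y\big)=\sum_j\rho^j\psi_j(g).
\]
Hypercontractivity states that $\|T_\rho\psi\|_b\le\|\psi\|_a$ whenever $1<a\le b$ and $\rho^2(b-1)\le a-1$.

If jointly Gaussian standard vectors $g,g'$ have cross-covariance $A$, then parts of different degrees are uncorrelated, and $|\E\psi_j(g)\psi_j(g')|\le\|A\|^j\|\psi_j\|_2^2$. In particular, $|\operatorname{Cov}(\psi(g),\psi(g'))|\le\|A\|\Var\psi$.

\emph{Gaussian interpolation.} Let $g_1,\dots,g_k$ be jointly Gaussian and standard, with off-diagonal correlations $t\rho_{ij}$. If $G$ is smooth with bounded first and second derivatives, integration by parts gives
\[
\frac{\partial}{\partial t}\E_tG=\frac12\sum_{i\ne j}\rho_{ij}\,\E_t\,\partial_i\partial_jG.
\]

\emph{The Kneser spectrum} \cite{lov}. For $F\ge2M$, the operator that averages a function over the $M$-sets disjoint from a given $M$-set has eigenvalues
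\[
(-1)^j\prod_{i=0}^{j-1}\frac{M-i}{F-M-i},\qquad 0\le j\le M.
\]
The index $j=0$ corresponds to the constants and $j=1$ to $\Vc_1$. Each factor is at most $M/(F-M)$.

\end{document}
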